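\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T}
\newcommand{\MR}{\mathscr{MR}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\rb}{\operatorname{rb}}

\title[The sharp relative bound for maximal regularity]{On the sharp relative bound for maximal regularity under $L^1$-admissible perturbations of self-adjoint operators}
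\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider non-negative self-adjoint operators $A(t)$ with a common domain and a relative Dini modulus in time, together with time-measurable perturbations that are only $L^1$-admissible. We first prove that maximal $L^p$-regularity is preserved, whatever the admissibility constant, if the relative bound of the perturbation is less than $\beta_p$. Here $\beta_p=1$ for $1<p\le2$ and $\beta_p=\sqrt{8p}/(p+2)$ for $p\ge2$. We then construct rank-one perturbations of the Dirichlet Laplacian for which the conclusion fails at relative bound exactly $\beta_p$. When the relative bound is not restricted, it fails even for arbitrarily small admissibility constants. Finally, we show that admissibility cannot be omitted for any $p\neq2$.
\end{abstract}

\maketitle

\section{Introduction}

This paper determines how far the invariance of maximal $L^p$-regularity under non-autonomous Miyadera--Voigt perturbations extends when the unperturbed operators are self-adjoint. Such invariance results were obtained by El Mennaoui, Hadd and Kharou \cite{EHK} and by Amansag, Bounit, Driouich and Hadd \cite{ABDH}. For autonomous equations see also \cite{KW}.

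Let us fix the terminology. Let $D$ be continuously and densely embedded in $X$, and let $A(\cdot),P(\cdot):[0,\tau]\to\cL(D,X)$ be bounded and strongly measurable. We write $A(\cdot)\in\MR_p(0,\tau)$ if, for each subinterval $I=(I^-,I^+)$ and each $f\in L^p(I;X)$, the problem
\begin{equation}\label{CP}
\dot u(t)+A(t)u(t)=f(t),\qquad u(I^-)=0,
\end{equation}
has exactly one solution in $W^{1,p}(I;X)\cap L^p(I;D)$. Put $A^P(t):=A(t)+P(t)$. If $A(\cdot)$ has an evolution family $U$ on $X$, then $P(\cdot)$ is called $L^\mu$-admissible, with constant $c$, if
\begin{equation}\label{adm}
\Big(\int_s^\tau\|P(t)U(t,s)x\|^\mu\,dt\Big)^{1/\mu}\le c\|x\|\qquad(x\in D,\ 0\le s<\tau).
\end{equation}
The \emph{relative bound} $\rb(P)$ is the infimum of the numbers $b\ge0$ for which there is $a\ge 0$ with
\[
\|P(t)x\|\le b\|A(t)x\|+a\|x\|\qquad(x\in D,\ t\in[0,\tau]).
\]

Suppose that each $A(t)$ has maximal regularity and that $A(\cdot)$ satisfies the relative Dini condition of \cite{Kh}. By \cite[Theorem 3.1]{EHK}, the estimate \eqref{adm} with $\mu>1$ implies $A^P(\cdot)\in\MR_p(0,\tau)$ for $1<p\le\mu$. The restriction $p\le\mu$ can be removed by interpolation (Remark \ref{small}). What remains is the endpoint $\mu=1$. This is the exponent of the classical Miyadera--Voigt theory, in which $c<1$ yields a perturbed evolution family \cite{RRSV}. At $\mu=1$, shortening the time interval no longer makes the perturbation small.

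Two recent works are close to this question. Theewis and Veraar \cite{TV} treat lower-order perturbations whose operator norms have critical integrability in time. Bechtel, Mooney and Veraar \cite{BMV} show that, for measurable time dependence, maximal $L^2$-regularity need not extrapolate to a given $p\ne2$. Neither result decides the case $\mu=1$, and we know of no earlier sharp result for it.

We find that the endpoint has an explicit threshold,
\[
\beta_p:=\begin{cases}1,&1<p\le2,\\[1mm] \dfrac{\sqrt{8p}}{p+2},&2\le p<\infty.\end{cases}
\]
Assume that the $A(t)$ are non-negative and self-adjoint on a separable Hilbert space and satisfy the relative Dini condition. Theorem \ref{main} states that $A^P(\cdot)\in\MR_p(0,\tau)$ for every $L^1$-admissible $P(\cdot)$ with $\rb(P)<\beta_p$, however large $c$ is. Thus a relative bound $b\in(0,1)$ gives maximal regularity in the range
\[
1<p<2\,\frac{1+\sqrt{1-b^2}}{1-\sqrt{1-b^2}} .
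\]
Theorem \ref{sharp} shows that, for every $p$, the conclusion fails at $\rb(P)=\beta_p$, already for rank-one perturbations of the Dirichlet Laplacian. It also shows that smallness of $c$ alone is of no help. In particular, Miyadera--Voigt perturbations in the classical sense can destroy maximal $L^p$-regularity for any given $p$.

The threshold does not come from a Neumann series in $L^p$ based on the relative bound. Indeed, for each $p\neq2$, Theorem \ref{main} is false without admissibility (Proposition \ref{needed}). Admissibility enters through the parallelogram law, which makes the square of the admissibility constant superadditive. As a result, along any nested sequence of time intervals, the equation almost splits into independent pieces at all but boundedly many steps. This reduces the problem to blow-up at a single time, which a sharp weighted $L^2$ inequality controls.

Section \ref{s2} contains the assumptions and the weighted inequality. The splitting is established in Section \ref{s3}, and the positive result in Section \ref{s4}. The counterexamples are in Section \ref{s5}.

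\section{Preliminaries on the maximal regularity operator}\label{s2}

From now on $X$ is a separable complex Hilbert space and $D$ is a Banach space. Our conditions are those of \cite{EHK}, with self-adjoint operators and with $\mu=1$.
\begin{itemize}
\item[\bf(H1)] Each $A(t)$, with domain $D$, is self-adjoint and non-negative. There are $\eta\ge0$, $\nu>1$ and a continuous function $\omega\ge0$ with $\omega(0)=0$ and $\int_0^\tau(\omega(t)/t)^\nu dt<\infty$ such that
\[
\|A(t)x-A(s)x\|\le\omega(|t-s|)\|x\|_D+\eta\|x\|\qquad(x\in D,\ s,t\in[0,\tau]).
\]
\item[\bf(H2)] The estimate \eqref{adm} holds with $\mu=1$ and some $c<\infty$.
\end{itemize}
We use the following known consequences of {\bf(H1)}; see \cite{ACFP}, \cite{Kh} and \cite[Remark 2.6 and Theorem 2.7]{EHK}. One has $A(\cdot)\in\MR_\theta(0,\tau)$ for all $\theta\in(1,\infty)$. There is an evolution family $U$ on $X$, which is contractive because $A(t)\ge0$, and the solution of \eqref{CP} is $\int_{I^-}^tU(t,s)f(s)\,ds$. For $1<\theta<\nu$, the map $x\mapsto(\cdot-s)U(\cdot,s)x$ is bounded from $X$ to $L^\theta(s,\tau;D)$. By Fatou's lemma, {\bf(H2)} therefore extends to all $x\in X$.

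Intervals are bounded and open unless written otherwise, and we use the normalized norms
\[
\|g\|_{\theta,I}:=\Big(\frac1{|I|}\int_I\|g(t)\|^\theta dt\Big)^{1/\theta}.
\]
Let $A$ be a positive, boundedly invertible self-adjoint operator with domain $D$, and let $\T(t)=e^{-tA}$. Put
\[
(\cS_Ig)(t):=\int_{I^-}^t\T(t-s)g(s)\,ds,\qquad \cM_I:=A\cS_I .
\]
By Plancherel's theorem, $\cM_I$ is a contraction on $L^2(I;X)$. Since $\|A^j\T(t)\|\le t^{-j}$ for $j=1,2$, its norm on $L^\theta(I;X)$, $1<\theta<\infty$, is at most a constant $N_\theta$ independent of $A$ and $I$; see \cite{BCP,dS}. By the Riesz--Thorin theorem we may take $N_\theta\to1$ as $\theta\to2$.

Let $B(\cdot)$ be strongly measurable with values in $\cL(X)$ and $\|B(t)\|\le b<1$. Define
\[
(\cK_Ig)(t):=B(t)(\cM_Ig)(t).
\]
Then $1+\cK_I$ is invertible on $L^2(I;X)$. The problem \eqref{CP} for $A+B(\cdot)A$ is uniquely solvable in the $L^p$ sense, for all $f$, exactly when $1+\cK_I$ is invertible on $L^p(I;X)$. These operators are causal, and $\cK_J=1_J\cK_I1_J$ for $J\subset I$.

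The constant $\beta_p$ has its origin in the next estimate.

\begin{proposition}\label{weighted}
Let $q>2$, $\sigma=1-2/q$ and $t_*>I^+$. Then, for all $g\in L^2(I;X)$,
\[
\beta_q^2\int_I\|\cM_Ig(t)\|^2(t_*-t)^{-\sigma}dt\le\int_I\|g(t)\|^2(t_*-t)^{-\sigma}dt .
\]
\end{proposition}

\begin{proof}
Put $\alpha=(q-2)/(q+2)$, so that $\beta_q^2=1-\alpha^2$ and $\sigma=2\alpha/(1+\alpha)$. Let
\[
h(y):=\frac{(1+\alpha)^2y}{1+(1+\alpha)y}.
\]
With $d=1+(1+\alpha)y$ we have $h-1=\alpha-(1+\alpha)/d$, and hence
\[
(h-1)^2-\alpha^2=\frac{(1+\alpha)^2}{d^2}-\frac{2\alpha(1+\alpha)}{d}=h'-\frac{\sigma h}{y}.
\]
By the spectral theorem and Fubini's theorem, it suffices to treat $X=\mathbb C$ and $A=\lambda>0$. Then $v=\cM_Ig$ satisfies $\dot v=\lambda(g-v)$. With $r=t_*-t$, the last identity gives
\begin{equation}\label{ground}
r^{-\sigma}\big(|g|^2-\beta_q^2|v|^2\big)
=r^{-\sigma}|g-h(\lambda r)v|^2+\frac1\lambda\frac{d}{dt}\Big(r^{-\sigma}h(\lambda r)|v|^2\Big).
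\end{equation}
Integrate over $I$, and use $v(I^-)=0$ and $h\ge0$.
\end{proof}

\begin{remark}
The boundedness of $\cM_I$ for such weights is known \cite{AA}; what we need is the constant. Identity \eqref{ground} is a ground state representation of the kind used for the hydrogen atom. Deriving H\"older regularity from sharp power-weighted $L^2$ estimates is a classical method, see Koshelev \cite{Ko}.
\end{remark}

\begin{corollary}\label{onepoint}
Let $q>2$ and $b<\beta_q$. Let $\|f\|\le1$ a.e.\ on an interval $G$, and let $g=(1+\cK_G)^{-1}f$. Then the following hold with $C=C(b,q)$.
\begin{itemize}
\item[\rm(i)] $\|\cM_Gg\|_{1,J}\le C(|G|/|J|)^{1/q}$ for every interval $J\subset G$ with $J^+=G^+$.
\item[\rm(ii)] There is $g^\sharp$ with $\|g^\sharp\|_{q,G}\le C$ and $(\cS_Gg^\sharp)(G^+)=(\cS_Gg)(G^+)$.
\end{itemize}
\end{corollary}

\begin{proof}
Choose $q_1>q$ with $b<\beta_{q_1}$, and put $\sigma=1-2/q_1$. By Proposition \ref{weighted}, $\cK_G$ has norm at most $b/\beta_{q_1}<1$ for each weight $(t_*-t)^{-\sigma}$ with $t_*>G^+$. Letting $t_*\downarrow G^+$, we obtain
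\[
\int_G\big(\|g\|^2+\|\cM_Gg\|^2\big)(G^+-t)^{-\sigma}dt\le C|G|^{2/q_1}.
\]
The weight is at least $|J|^{-\sigma}$ on $J$. Thus $\|\cM_Gg\|_{2,J}\le C(|G|/|J|)^{1/q_1}$, which implies (i).

Let $x=(\cS_Gg)(G^+)$. Then $\|x\|\le C|G|$. For $r>0$, the Cauchy--Schwarz inequality gives
\[
\|A\T(r)x\|\le\int_G\frac{\|g(s)\|\,ds}{r+G^+-s}
\le C|G|^{1/q_1}\Big(\int_0^\infty\frac{y^\sigma dy}{(r+y)^2}\Big)^{1/2}\le C\Big(\frac{|G|}{r}\Big)^{1/q_1}.
\]
The function $w(t)=|G|^{-1}(t-G^-)\T(G^+-t)x$ vanishes at $G^-$ and equals $x$ at $G^+$. Moreover, $g^\sharp:=\dot w+Aw$ satisfies
\[
\|g^\sharp(t)\|\le\|x\|/|G|+2\|A\T(G^+-t)x\|.
\]
Since $q<q_1$, this proves (ii).
\end{proof}

\section{The decoupling of $L^1$-admissible perturbations}\label{s3}

Let $\cJ=\{J_1,\dots,J_m\}$ be a family of disjoint subintervals of $I$, numbered from left to right. The points $t_i:=J_i^+$ cut $I$ into intervals $G_1,\dots,G_{m+1}$, the last of which may be empty. Thus $J_i\subset G_i$ and $J_i^+=G_i^+$ for $i\le m$. The corresponding block diagonal part of $\cK_I$ is
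\[
\cK_{\cJ}:=\sum_i1_{G_i}\cK_I1_{G_i}=\bigoplus_i\cK_{G_i}.
\]

\begin{definition}
The pair $(A,B(\cdot))$ is \emph{$\eps$-decoupled} on $I_0$ if there is a bounded function $n\ge0$ on the subintervals of $I_0$, non-decreasing under inclusion, such that
\begin{equation}\label{dec}
\|(\cK_I-\cK_\cJ)g\|_{1,I}\le\eps\|g\|_{2,I}\qquad(g\in L^2(I;X))
\end{equation}
whenever $I\subset I_0$ and $\cJ$ is a family as above with $n(J)>n(I)-1$ for all $J\in\cJ$.
\end{definition}

This property passes to subintervals of $I_0$. The next proposition is the only step in the proof of Theorem \ref{main} that uses admissibility.

\begin{proposition}\label{decouple}
Assume {\bf(H1)}, {\bf(H2)} and $\rb(P)<b<1$. Let $\eps>0$ and $t_0\in[0,\tau]$. Then there are $\lambda_0\ge1$ and $h>0$ such that, on $I_0=(t_0-h,t_0+h)\cap(0,\tau)$, the pair
\[
A:=A(t_0)+\lambda_0,\qquad B(t):=(A^P(t)-A(t_0))A^{-1}
\]
satisfies $\|B(t)\|\le b$ and is $\eps$-decoupled.
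\end{proposition}

\begin{proof}
We may assume $c\ge1$. Let $\delta\in(0,1/2)$; it will be chosen at the end, in terms of $\eps$ and $c$ only.

\emph{Step 1: freezing $A(\cdot)$.} The graph norm of $A(t_0)$ is equivalent to $\|\cdot\|_D$. Hence $\|x\|_D\le C\|Ax\|$, with $C$ independent of $\lambda_0\ge1$. Let $Q(t)=(A(t)-A(t_0))A^{-1}$. For some $b_0<b$ and $a\ge0$,
\[
\|Q(t)\|\le C\omega(|t-t_0|)+\eta/\lambda_0,\qquad
\|P(t)A^{-1}\|\le b_0(1+\|Q(t)\|)+a/\lambda_0 .
\]
We take $\lambda_0$ large and $h$ small, so that on $I_0$
\begin{equation}\label{freeze1}
\|Q(t)\|\le\delta,\qquad \|B(t)\|\le\|Q(t)\|+\|P(t)A^{-1}\|\le b .
\end{equation}

By {\bf(H1)}, the graph norms of $A(s)$ are uniformly equivalent to $\|\cdot\|_D$ for $s$ near $t_0$. For $x\in D$, the function $U(t,s)x-e^{-(t-s)A(s)}x$ solves \eqref{CP} on $(s,\tau)$ with right-hand side $(A(s)-A(t))e^{-(t-s)A(s)}x$. Therefore
\[
\|U(t,s)-e^{-(t-s)A(s)}\|\le C\int_0^{t-s}\Big(1+\frac{\omega(r)}r\Big)dr .
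\]
The resolvent identity gives
\[
\|(1+rA(s))^{-1}-(1+rA(t_0))^{-1}\|\le C\omega(|s-t_0|)+\eta r\qquad(0<r\le\tau).
\]
Now $e^{-rA(s)}=F((1+rA(s))^{-1})$, where $F(y)=e^{1-1/y}$ is a uniform limit of polynomials on $[0,1]$. It follows that $\|U(t,s)-e^{-(t-s)A(t_0)}\|\to0$ as $s,t\to t_0$ with $s\le t$.

In the rest of the proof, $U$ denotes the evolution family of $A(\cdot)+\lambda_0$. This multiplies $U(t,s)$ by $e^{-\lambda_0(t-s)}$ and preserves {\bf(H2)} with the same $c$. After decreasing $h$, we have
\begin{equation}\label{freeze2}
\|U(t,s)-\T(t-s)\|\le\delta\qquad(s\le t\text{ in }\overline{I_0}).
\end{equation}

\emph{Step 2: the parallelogram law.} For $J\subset I_0$ define
\begin{equation}\label{Gamma}
\Gamma(J):=\sup\Big\{\int_s^{J^+}\|P(t)U(t,s)x\|\,dt:\ s\in\overline J,\ \|x\|=1\Big\}.
\end{equation}
Then $n(J):=\Gamma(J)^2/\delta^2$ is non-decreasing under inclusion and bounded by $c^2/\delta^2$.

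Let $J\subset I$ and $n(J)>n(I)-1$. Choose $s\in\overline J$ and a unit vector $x_1$ such that
\[
\gamma_1:=\int_s^{J^+}\|P(t)U(t,s)x_1\|\,dt\quad\text{satisfies}\quad\gamma_1^2>\Gamma(I)^2-\delta^2 .
\]
For an arbitrary unit vector $x_2$, put
\[
\gamma_2:=\int_{J^+}^{I^+}\|P(t)U(t,s)x_2\|\,dt,\qquad x_\pm:=\gamma_1x_1\pm\gamma_2x_2 .
\]
We apply $\|y+z\|+\|y-z\|\ge2\max(\|y\|,\|z\|)$ separately on $(s,J^+)$ and on $(J^+,I^+)$, and then use the parallelogram law. This gives
\begin{align*}
2(\gamma_1^2+\gamma_2^2)&\le\sum_\pm\int_s^{I^+}\|P(t)U(t,s)x_\pm\|\,dt\\
&\le\Gamma(I)(\|x_+\|+\|x_-\|)\le2\Gamma(I)(\gamma_1^2+\gamma_2^2)^{1/2}.
\end{align*}
Thus $\gamma_1^2+\gamma_2^2\le\Gamma(I)^2$, and so $\gamma_2\le\delta$.

\emph{Step 3: the off-diagonal part.} Let $n(J_i)>n(I)-1$ for all $J_i\in\cJ$. Define
\[
\Psi_i:X\to L^1(I;X),\qquad \Psi_ix:=1_{(t_i,I^+)}P(\cdot)U(\cdot,t_i)x,
\]
where $L^1$ carries its usual norm. Then $\|\Psi_i\|\le c$, and Step 2 provides $s_i\in\overline{J_i}$ with $\|\Psi_iU(t_i,s_i)\|\le\delta$. By \eqref{freeze2}, $\|\Psi_i\T(t_i-s_i)\|\le2c\delta$.

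The operators $\T(z)$ are contractions for $\operatorname{Re}z\ge0$, and $t_i-s_i\le|G_i|$. Hence $\|\Psi_i\T(z)\|$ is at most $c$ for $\operatorname{Re}z\ge0$, and at most $2c\delta$ for $\operatorname{Re}z=|G_i|$. The three lines theorem, applied to $z\mapsto\Psi_i\T(z)x$, and \eqref{freeze2} now yield
\[
\|\Psi_iU(t_i,s)\|\le k(s):=c(2\delta)^{(t_i-s)/|G_i|}+c\delta\qquad(s\in G_i,\ i\le m).
\]
With $k=0$ on $G_{m+1}$, we have $\|k\|_{2,I}\le c|\log2\delta|^{-1/2}+c\delta$.

Consider the operator
\begin{equation}\label{F}
(\cF_Ig)(t):=P(t)\int_{I^-}^tU(t,s)g(s)\,ds
\end{equation}
and its block diagonal part $\cF_\cJ$. The evolution property gives
\[
(\cF_I-\cF_\cJ)g=\sum_{i=1}^m\Psi_i\int_{G_i}U(t_i,s)g(s)\,ds .
\]
Hence $\|(\cF_I-\cF_\cJ)g\|_{1,I}\le\|k\|_{2,I}\|g\|_{2,I}$. On the other hand,
\[
\cF_I=PA^{-1}\cM_I(1+Q\cM_I)^{-1},\qquad \cK_I=(PA^{-1}+Q)\cM_I .
\]
By \eqref{freeze1}, these two operators differ by at most $3\delta$ in the operator norm of $L^2$, and so do their block diagonal parts. Therefore \eqref{dec} holds as soon as $c|\log2\delta|^{-1/2}+(c+6)\delta\le\eps$.
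\end{proof}

\section{The stability of maximal $L^p$-regularity below the threshold}\label{s4}

Let $A$ and $B(\cdot)$ be as in Section \ref{s2}. For $p\ne2$ put $\bar p=\max(p,p')$, where $1/p+1/p'=1$, and define on $L^2(I;X)$
\[
\cR_I:=\begin{cases}\cM_I(1+\cK_I)^{-1},&p>2,\\ \cK_I^*(1+\cK_I^*)^{-1}=1-(1+\cK_I^*)^{-1},&p<2.\end{cases}
\]
In both cases $\|\cR_I\|\le(1-b)^{-1}$. We begin with an estimate for a single decoupled family.

\begin{proposition}\label{stop}
Let $p\in(1,\infty)\setminus\{2\}$ and $b<\beta_p$. There are $q>\bar p$ and $C_0$, depending only on $b$ and $p$, and for each $H\ge1$ there is $\eps=\eps(b,p,H)>0$, with the following property. Suppose that $\cJ$ satisfies \eqref{dec}, that $\|f_1\|\le1$ a.e.\ on $I$, and that $\|f_2\|_{2,I}\le\eps$. If $\|\cR_I(f_1+f_2)\|\ge H$ a.e.\ on every $J\in\cJ$, then
\[
\sum_{J\in\cJ}|J|\le C_0H^{-q}|I| .
\]
\end{proposition}

\begin{proof}
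If $p>2$, choose $q>p$ with $b<\beta_q$. If $p<2$, let $q=p'+1$. Below, $\eps\le1$ and $C$ depends only on $b$ and $p$.

Fix $\theta\in(1,2)$ with $bN_\theta<1$, and put $\kappa=2/\theta-1$. H\"older's inequality and \eqref{dec} give $\|(\cK_I-\cK_\cJ)g\|_{\theta,I}\le2\eps^\kappa\|g\|_{2,I}$. The Neumann series of $(1+\cK_I)^{-1}$ converges on $L^\theta$. Hence, for the normalized norms,
\[
E:=(1+\cK_I)^{-1}-(1+\cK_\cJ)^{-1}=-(1+\cK_I)^{-1}(\cK_I-\cK_\cJ)(1+\cK_\cJ)^{-1}
\]
satisfies $\|E\|_{L^2\to L^\theta}=\|E^*\|_{L^{\theta'}\to L^2}\le C\eps^\kappa$. We claim that $\cR_I(f_1+f_2)=z_0+z_1+z_2$, where
\begin{equation}\label{three}
\|z_0\|_{1,I}\le C\eps^\kappa,\qquad\|z_1\|_{q,I}\le C,\qquad\|z_2\|_{1,J_i}\le C(|G_i|/|J_i|)^{1/q}.
\end{equation}

Let $p>2$. Take $z_0=\cM_IEf_1+\cR_If_2$. The remainder is $\cM_Ig$, where $g=(1+\cK_\cJ)^{-1}f_1$. On each $G_i$ we have $g=(1+\cK_{G_i})^{-1}f_1$, so Corollary \ref{onepoint} applies there. Gluing the functions from part (ii), we obtain $g^\sharp$ with $\|g^\sharp\|_{q,I}\le C$ such that $\cS_I(g-g^\sharp)$ vanishes at every $t_i$. With $\cM_\cJ=\bigoplus_i\cM_{G_i}$, this means that $\cM_I(g-g^\sharp)=\cM_\cJ(g-g^\sharp)$. Thus \eqref{three} holds with
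\[
z_1=(\cM_I-\cM_\cJ)g^\sharp,\qquad z_2=\cM_\cJ g .
\]

Let $p<2$. Take $z_0=-E^*f_1+\cR_If_2$, $z_1=0$ and $z_2=f_1-g$, where $g=(1+\cK_\cJ^*)^{-1}f_1$. The operator $\cK_{G_i}^*$ is anticausal and $J_i^+=G_i^+$. Hence $g|_{J_i}=(1+\cK_{J_i}^*)^{-1}(f_1|_{J_i})$, so that $\|g\|_{2,J_i}\le(1-b)^{-1}$. This proves \eqref{three} again.

On each $J_i$, at least one of $\|z_0\|,\|z_1\|,\|z_2\|$ has mean at least $H/3$. By \eqref{three}, the intervals of these three kinds have total lengths at most
\[
3C\eps^\kappa H^{-1}|I|,\qquad(3C/H)^q|I|,\qquad(3C/H)^q\sum_i|G_i|,
\]
respectively. It remains to choose $\eps^\kappa=H^{1-q}$.
\end{proof}

We iterate this estimate by a level set argument in the manner of Caffarelli and Peral \cite{CP}. The idea of tolerating a bounded number of uncontrolled scales is borrowed from quantitative stratification \cite{CN}.

\begin{proposition}\label{invert}
Let $1<p<\infty$ and $b<\beta_p$. There is $\eps=\eps(b,p)>0$ such that $1+\cK_{I_0}$ is invertible on $L^p(I_0;X)$ whenever $\|B(\cdot)\|\le b$ and $(A,B(\cdot))$ is $\eps$-decoupled on $I_0$.
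\end{proposition}

\begin{proof}
The case $p=2$ is clear, so let $p\neq2$. With $q$ and $C_0$ from Proposition \ref{stop}, fix $H\ge1$ such that
\begin{equation}\label{H}
(2H)^{\bar p}(C_0+1)H^{-q}\le\tfrac12,
\end{equation}
and let $\eps=\eps(b,p,H)$.

It suffices to prove that $v:=\cR_{I_0}f$ belongs to $L^{\bar p}$ for every $f\in L^{\bar p}(I_0;X)$. Indeed, $(1+\cK_{I_0})^{-1}f=f-Bv$ if $p>2$, and $(1+\cK_{I_0}^*)^{-1}f=f-v$ if $p<2$. So $1+\cK_{I_0}$, respectively its adjoint, is then surjective on $L^{\bar p}$, and injectivity is inherited from $L^2$.

\emph{Step 1: level sets.} We have $v=Au$ a.e., where $u\in C(\overline{I_0};X)$ is given by
\[
u=\cS_{I_0}(f-Bv)\quad(p>2),\qquad
u(t)=\int_t^{I_0^+}\T(s-t)B(s)^*(f-v)(s)\,ds\quad(p<2).
\]
Set $\|Ax\|=\infty$ for $x\notin D$. Then $\|Ax\|=\sup\{|\langle x,Ay\rangle|:y\in D,\ \|y\|\le1\}$, so $t\mapsto\|Au(t)\|$ is lower semicontinuous. For $k\ge0$ let $\ell_k=(2H)^k$, and let $\mathscr C_k$ be the set of components of the open set
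\[
O_k:=\{t\in I_0:\|Au(t)\|>\ell_k\}.
\]

Let $I\in\mathscr C_k$. If $p>2$, then $\|Au(I^-)\|\le\ell_k$, also when $I^-=I_0^-$. Restarting the equation at $I^-$ gives
\[
v=y+\cR_I(f-By)\ \text{ on }I,\qquad y(t):=\T(t-I^-)Au(I^-).
\]
If $p<2$, then $\|Au(I^+)\|\le\ell_k$. With $y(t):=\T(I^+-t)Au(I^+)$ we have $v=y+\cK_I^*(f-v)$ on $I$, that is,
\[
v=y+\cR_I(f-y)\ \text{ on }I .
\]
In both cases, therefore,
\begin{equation}\label{restart}
v=y+\cR_I(\tilde y+f)\ \text{ on }I,\qquad\|y(t)\|\le\ell_k,\quad\|\tilde y(t)\|\le\ell_k .
\end{equation}

\emph{Step 2: weighted lengths.} Put
\[
W(I):=H^{q\,n(I)}|I|,\qquad W_k:=\sum_{I\in\mathscr C_k}W(I),\qquad L:=H^{q\sup n}.
\]
Then $|O_k|\le W_k\le L|O_k|$. The children of $I\in\mathscr C_k$ are the intervals $J\in\mathscr C_{k+1}$ contained in $I$. Call $I$ good if $\|f\|_{2,I}\le\eps\ell_k$.

Let $I$ be good. By \eqref{restart}, $\|\cR_I(\tilde y+f)\|\ge H\ell_k$ a.e.\ on its children. Apply Proposition \ref{stop}, with $f_1=\tilde y/\ell_k$ and $f_2=f/\ell_k$, to finite families of children with $n(J)>n(I)-1$. It shows that all such children together have length at most $C_0H^{-q}|I|$. They also satisfy $n(J)\le n(I)$, while every other child has $n(J)\le n(I)-1$. Consequently
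\[
\sum_{J\text{ child of }I}W(J)\le(C_0+1)H^{-q}W(I).
\]

If $I$ is not good, we bound this sum by $L|I|$. For such $I$, the integral of $\|f\|^2$ over $I\cap\{\|f\|>\eps\ell_k/2\}$ is at least $\frac34(\eps\ell_k)^2|I|$. So these intervals have total length at most
\[
d_k:=\frac2{(\eps\ell_k)^2}\int_{\{\|f\|>\eps\ell_k/2\}}\|f(t)\|^2dt .
\]
Since $\bar p>2$, summing a geometric series under the integral gives $\sum_k\ell_k^{\bar p}d_k\le C\int_{I_0}\|f\|^{\bar p}<\infty$. By \eqref{H},
\[
\ell_{k+1}^{\bar p}W_{k+1}\le\tfrac12\ell_k^{\bar p}W_k+L(2H)^{\bar p}\ell_k^{\bar p}d_k .
\]
As $W_0\le L|I_0|$, we conclude that $\sum_k\ell_k^{\bar p}|O_k|\le\sum_k\ell_k^{\bar p}W_k<\infty$. Thus $v\in L^{\bar p}$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
Let $1<p<\infty$, and let $A(\cdot)$ and $P(\cdot)$ satisfy {\bf(H1)} and {\bf(H2)}. If $\rb(P)<\beta_p$, then $A^P(\cdot)\in\MR_p(0,\tau)$.
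\end{theorem}

\begin{proof}
Fix $b\in(\rb(P),\beta_p)$ and take $\eps=\eps(b,p)$ from Proposition \ref{invert}. Given $t_0\in[0,\tau]$, choose $\lambda_0$, $I_0$, $A$ and $B(\cdot)$ by Proposition \ref{decouple}. Then $A^P(t)+\lambda_0=A+B(t)A$. By Proposition \ref{invert}, the problem \eqref{CP} for $A^P(\cdot)+\lambda_0$ is uniquely solvable in the $L^p$ sense on every subinterval of $I_0$. Multiplication by $e^{\lambda_0t}$ removes the shift.

By compactness, the problem for $A^P(\cdot)$ is uniquely solvable on all sufficiently short subintervals of $(0,\tau)$. This is equivalent to $A^P(\cdot)\in\MR_p(0,\tau)$; see the observation following \cite[Definition 2.3]{EHK}.
\end{proof}

\begin{remark}\label{small}
Small admissibility constants can be handled by interpolation, also in the Banach space setting of \cite{EHK}. Let $\|P\|_\infty=\sup_t\|P(t)\|_{\cL(D,X)}$, and let $\Gamma$ and $\cF_I$ be as in \eqref{Gamma} and \eqref{F}. Maximal $L^p$-regularity of $A^P(\cdot)$ amounts to the invertibility of the operators $1+\cF_I$ on $L^p$. The norm of $\cF_I$ is at most $\Gamma(I)$ on $L^1$, by Fubini's theorem, and at most $C_\theta\|P\|_\infty$ on $L^\theta$ for $p<\theta<\infty$. Hence
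\[
\|\cF_I\|_{\cL(L^p)}\le\Gamma(I)^{1-\kappa}(C_\theta\|P\|_\infty)^\kappa,\qquad\kappa=\theta'/p'.
\]
If \eqref{adm} holds with $\mu>1$, then $\Gamma(I)\le c|I|^{1-1/\mu}$. So \cite[Theorem 3.1]{EHK} is true for all $p\in(1,\infty)$.

If $\mu=1$, note that $\kappa/(1-\kappa)\downarrow p-1$ as $\theta\to\infty$. For each $\gamma>p-1$, maximal $L^p$-regularity therefore holds when $c\|P\|_\infty^\gamma$ is small enough, depending on $A(\cdot)$, $p$ and $\gamma$. Remark \ref{exponent} shows that this is false for $\gamma<p-1$.
\end{remark}

\section{Examples}\label{s5}

We give two constructions. The first shows that $\beta_p$ cannot be improved, and the second that {\bf(H2)} cannot be dropped. Both use the profiles
\[
\varphi(y):=(1+(1+\alpha)y)e^{-\alpha y},\qquad
\psi(y):=\varphi(y)-\varphi'(y)=(1+\alpha)^2ye^{-\alpha y},
\]
where $\alpha=(p-2)/(p+2)$ if $p>2$, and $\alpha=1/2$ if $p\le2$. For real functions on $(0,\infty)$ write
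\[
[f,g]:=\int_0^\infty y^{2/p}f(y)g(y)\,\frac{dy}y .
\]
If $p>2$, then $\psi=h\varphi$, with $h$ as in the proof of Proposition \ref{weighted} for $q=p$. Integrate \eqref{ground} over $0<r<\infty$, with $\lambda=1$, $v=\varphi(r)$ and $g=\psi(r)$. The boundary terms vanish, and we get
\begin{equation}\label{equal}
[\psi,\psi]=\beta_p^2\,[\varphi,\varphi]\qquad(p>2).
\end{equation}

\subsection{A heat equation with a rank-one perturbation}
Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain and $X=L^2(\Omega)$. Let $A(t)=A=-\Delta$ on $D=H^2(\Omega)\cap H^1_0(\Omega)$, so that {\bf(H1)} holds. The main construction prescribes a solution with self-similar blow-up and then fits the equation to it, as in the examples used in \cite{BMV}.

\begin{theorem}\label{sharp}
Let $1<p<\infty$ and $c_0>0$. Each of the following is realized by a bounded, strongly measurable $P(\cdot):[0,\tau]\to\cL(D,X)$ whose values have rank at most one.
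\begin{itemize}
\item[\rm(i)] {\bf(H2)} holds, $\rb(P)=\beta_p$, and $A^P(\cdot)\notin\MR_p(0,\tau)$.
\item[\rm(ii)] {\bf(H2)} holds with $c\le c_0$, and $A^P(\cdot)\notin\MR_p(0,\tau)$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{main}, it is enough in (i) to obtain $\rb(P)\le\beta_p$. Let $\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues of $A$, with unit eigenvectors $e_k$. By Weyl's law, $\delta_k:=\log(\lambda_{k+1}/\lambda_k)\to0$.

\emph{Step 1: the perturbation.} For a real continuous function $f$ on $[0,\infty)$ with exponential decay, set
\[
\xi_f(r):=\sum_k\delta_k^{1/2}\lambda_k^{1/p}f(r\lambda_k)e_k\qquad(r>0).
\]
The quantity $r^{2/p}\langle\xi_f(r),\xi_g(r)\rangle$ is a Riemann sum for $[f,g]$ in the variable $\log y$. Dominated convergence gives
\begin{equation}\label{riemann}
\lim_{r\downarrow0}r^{2/p}\langle\xi_f(r),\xi_g(r)\rangle=[f,g].
\end{equation}
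Let $R\ge1$ and $\chi(y)=\varphi(Ry)$. Let $r_0=r_0(R)\in(0,\tau)$ be small, and write $r=\tau-t$. Define
\[
P(t)x:=-\frac{\langle Ax,\xi_\chi(r)\rangle}{\langle\xi_\varphi(r),\xi_\chi(r)\rangle}\,\xi_\psi(r)\qquad(0<r<r_0),
\]
and $P(t)=0$ for all other $t$. On each $[0,\tau']$ with $\tau'<\tau$, the family $P(\cdot)$ is bounded in $\cL(X)$. Moreover, by \eqref{riemann},
\begin{equation}\label{m}
\|P(t)x\|\le m(r)\|Ax\|,\qquad\lim_{r\downarrow0}m(r)=m_R:=\frac{[\chi,\chi]^{1/2}[\psi,\psi]^{1/2}}{[\varphi,\chi]},
\end{equation}
where $m=\|\xi_\chi\|\|\xi_\psi\|/\langle\xi_\varphi,\xi_\chi\rangle$. Hence $P(\cdot)$ is bounded in $\cL(D,X)$ and $\rb(P)\le m_R$.

\emph{Step 2: loss of maximal regularity.} The function $u(t)=A^{-1}\xi_\varphi(\tau-t)$ satisfies
\[
\dot u+Au=\xi_\psi(r)=-P(t)u\qquad(0<r<r_0).
\]
Let $\zeta$ be smooth, equal to $0$ on $[0,\tau-r_0]$ and to $1$ near $\tau$. Then $\zeta u$ solves the perturbed problem on $[0,\tau)$, with zero initial value and the bounded right-hand side $\dot\zeta u$. By Gronwall's lemma, it is the only solution on each $[0,\tau']$. But $\|Au(t)\|\sim[\varphi,\varphi]^{1/2}(\tau-t)^{-1/p}$, which is not in $L^p$. Thus $A^P(\cdot)\notin\MR_p(0,\tau)$.

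\emph{Step 3: admissibility.} In this step $C$ is independent of $R$. Since $\varphi(y/R)\ge e^{-\alpha y}$, we have $[\varphi,\chi]\ge C^{-1}R^{-2/p}$. Also $[\chi,\chi]=R^{-2/p}[\varphi,\varphi]$. If $r_0$ is small enough, then for $0<r<r_0$
\begin{equation}\label{bounds}
m(r)\le CR^{1/p},\qquad\|\xi_\psi(r)\|\le Cr^{-1/p},\qquad\langle\xi_\varphi(r),\xi_\chi(r)\rangle\ge C^{-1}(Rr)^{-2/p}.
\end{equation}
We have $\varphi(y)^2\le Ce^{-\alpha y}$, and the $\delta_k$ are bounded. Comparison with an integral therefore gives, for $s\le t$,
\[
\|A\T(t-s)\xi_\chi(r)\|^2\le C\sum_k\delta_k\lambda_k^{2+2/p}e^{-\alpha(Rr+t-s)\lambda_k}\le C(Rr+t-s)^{-2-2/p}.
\]
It follows that
\[
\|P(t)\T(t-s)\|_{\cL(X)}\le\frac{CR^{1/p}(Rr)^{1/p}}{(Rr+t-s)^{1+1/p}}\le\frac{CR^{1/p}}{\tau-s+(R-1)r}.
\]
Integrating over $0<r<\tau-s$, we obtain {\bf(H2)} with
\begin{equation}\label{c}
c= CR^{1/p}\,\frac{\log R}{R-1},
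\end{equation}
where the fraction is read as $1$ for $R=1$. Taking $R$ large proves (ii). For $p>2$, taking $R=1$ proves (i), because $m_1=\beta_p$ by \eqref{equal}.

\emph{Step 4: assertion {\rm(i)} for $p\le2$.} Pass to a subsequence with $\lambda_k\ge8^k$. Put
\[
P(t)x:=-\lambda_k\langle x,e_k\rangle e_k\quad\text{for }t\in J_k:=\big(\tau(1-2\cdot4^{-k}),\,\tau(1-4^{-k})\big),\ k\ge1,
\]
and $P(t)=0$ elsewhere. Then $\|P(t)x\|\le\|Ax\|$. In the integral $\int_s^\tau\|P(t)\T(t-s)\|\,dt$, the first interval $J_k$ that ends after $s$ contributes at most $1$. Each later one lies at distance at least $2\tau4^{-k}$ from $s$, and so contributes at most $e^{-\tau2^{k+1}}$. Thus {\bf(H2)} holds.

For $f=1_{J_k}e_k$, the solution equals $(t-J_k^-)e_k$ on $J_k$. Hence
\[
\|Au\|_{L^p}\ge(p+1)^{-1/p}\lambda_k|J_k|\,\|f\|_{L^p}.
\]
Since $\lambda_k|J_k|\to\infty$, the bounded inverse theorem excludes maximal $L^p$-regularity.
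\end{proof}

\begin{remark}\label{exponent}
By \eqref{bounds} and \eqref{c}, the perturbations in (ii) satisfy $c\|P\|_\infty^\gamma\to0$ as $R\to\infty$, for every $0\le\gamma<p-1$. So the exponent $p-1$ in Remark \ref{small} cannot be lowered.
\end{remark}

\subsection{Perturbations below the threshold that are not admissible}
For $p>2$, the next construction starts new copies of a truncated singularity while the previous one decays. The iteration is in the spirit of laminate constructions for elliptic equations.

\begin{proposition}\label{needed}
Let $p\in(1,\infty)\setminus\{2\}$. There are a positive self-adjoint operator $A$ on a separable Hilbert space and a bounded, strongly measurable $P(\cdot):[0,\tau]\to\cL(D(A),X)$ with $\rb(P)<\beta_p$ and $A+P(\cdot)\notin\MR_p(0,\tau)$.
\end{proposition}

\begin{proof}
We write $\cM=\cM_{(0,\tau)}$.

Let $p<2$. Take the perturbation from Step 1 above for the exponent $p'$, with $R=1$, and write it as $B(t)A$. By \eqref{m}, we have $\sup_t\|B(t)\|<1$ if $r_0$ is small. By Step 2, $1+B\cM$ is not invertible on $L^{p'}$. Hence $1+\cM^*B^*$ is not invertible on $L^p$, and neither is $1+B^*\cM^*$. Reversing time, we see that $P(t)=B(\tau-t)^*A$ has the required properties.

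Let $p>2$. By scaling we may assume $\tau=2$. Let $A_0$ be multiplication by $\lambda$ on $X_0=L^2((1,\infty),d\lambda/\lambda)$. Take a smooth $\zeta$ with $\zeta(0)=0$ and $\zeta=1$ on $[1/2,1]$. For $0\le t<1$ put
\[
v_0(t)(\lambda):=a_0\zeta(t)\lambda^{1/p}\varphi((1-t)\lambda),\qquad g_0:=v_0+A_0^{-1}\dot v_0 .
\]
The function $g_0$ is bounded on $[0,1/2]$. For $t\ge1/2$, identity \eqref{equal} gives
\[
\|g_0(t)\|^2-\beta_p^2\|v_0(t)\|^2=a_0^2\int_0^1\lambda^{2/p}(\beta_p^2\varphi^2-\psi^2)((1-t)\lambda)\,\frac{d\lambda}\lambda\le Ca_0^2 .
\]
So we can fix $a_0>0$ such that $\|g_0\|^2\le\beta_p^2(\frac12+\|v_0\|^2)$ on $(0,1)$.

For $0<\delta<1/2$, let $g=g_0$ on $(0,1-\delta)$ and $g=0$ on $(1-\delta,2)$. Let $v=\cM g$, formed with $A_0$. Then $v$ is continuous on $[0,2]$ and equals $v_0$ on $(0,1-\delta)$. For $1<t<2$ we have $v(t)(\lambda)\ge a_0\lambda^{1/p}e^{-(t-1+2\delta)\lambda}$, and hence $\|v(t)\|\ge C^{-1}(t-1+2\delta)^{-1/p}$, with $C$ independent of $\delta$. Fix $\delta$ so small that $\int_1^2\|v\|^p>2$.

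Since $v$ is bounded, there is $b<\beta_p$ with $\|g\|^2\le b^2(1+\|v\|^2)$. Approximate $\|v\|^2$ from below by a step function on $(1,2)$, where $g=0$. This yields disjoint intervals $E_1,\dots,E_m\subset(1,2)$ and numbers $\rho_i>0$ such that
\begin{equation}\label{block}
b^{-2}\|g\|^2+\sum_i\rho_i1_{E_i}\le1+\|v\|^2\ \text{ on }(0,2),\qquad\kappa:=\frac12\sum_i\rho_i^{p/2}|E_i|>1 .
\end{equation}

We now iterate over finite words $w$ in the letters $1,\dots,m$. Start with $E_\emptyset=(0,2)$ and $\rho_\emptyset=1$. Let $\pi_w$ be the increasing affine map of $(0,2)$ onto $E_w$, and put $E_{wi}=\pi_w(E_i)$ and $\rho_{wi}=\rho_w\rho_i$. Define
\[
X:=\bigoplus_wX_0,\qquad A:=\bigoplus_w\frac2{|E_w|}A_0 .
\]
Let $g_w$ equal $\rho_w^{1/2}g\circ\pi_w^{-1}$ on $E_w$ and $0$ elsewhere, with values in the summand indexed by $w$. Then $\cM g_w=\rho_w^{1/2}v\circ\pi_w^{-1}$ on $E_w$. So \eqref{block} gives, a.e.\ on $(0,2)$,
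\[
b^{-2}\|g_w\|^2+\sum_i\rho_{wi}1_{E_{wi}}\le\rho_w1_{E_w}+\|\cM g_w\|^2 .
\]
Summing over the words of length less than $N$, and using orthogonality, we find for $G_N=\sum_{|w|<N}g_w$ that
\[
b^{-2}\|G_N\|^2+\sum_{|w|=N}\rho_w1_{E_w}\le1+\|\cM G_N\|^2 .
\]
Since $b<1$ and $\cM$ is a contraction on $L^2$, the orthogonal series $G=\sum_wg_w$ converges in $L^2$. With $V=\cM G$, we obtain
\[
\|G\|^2\le b^2(1+\|V\|^2)\ \text{ a.e.},\qquad\int_0^2(1+\|V\|^2)^{p/2}dt\ge2\kappa^N\ \text{ for all }N .
\]
Hence $V\notin L^p$, and so $G\notin L^p$. Define
\[
B(t)x:=-\frac{\langle x,V(t)\rangle}{1+\|V(t)\|^2}\,G(t),
\]
with $B(t)=0$ on the exceptional null set. Then $\|B(t)\|\le b$, and $(1+B\cM)G=G/(1+\|V\|^2)$ is bounded. Since $1+B\cM$ is injective on $L^2$, it is not surjective on $L^p$. Thus $P(t)=B(t)A$ has the required properties.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABDH} A. Amansag, H. Bounit, A. Driouich and S. Hadd, \emph{On the maximal regularity for perturbed autonomous and non-autonomous evolution equations}, J. Evol. Equ. 20 (2020).

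\bibitem{ACFP} W. Arendt, R. Chill, S. Fornaro and C. Poupaud, \emph{$L^p$-maximal regularity for non-autonomous evolution equations}, J. Differential Equations 237 (2007), 1--26.

\bibitem{AA} P. Auscher and A. Axelsson, \emph{Remarks on maximal regularity}, arXiv:0912.4482.

\bibitem{BMV} S. Bechtel, C. Mooney and M. Veraar, \emph{Counterexamples to maximal regularity for operators in divergence form}, arXiv:2401.05550.

\bibitem{BCP} A. Benedek, A.-P. Calder\'on and R. Panzone, \emph{Convolution operators on Banach space valued functions}, Proc. Nat. Acad. Sci. U.S.A. 48 (1962), 356--365.

\bibitem{CP} L. A. Caffarelli and I. Peral, \emph{On $W^{1,p}$ estimates for elliptic equations in divergence form}, Comm. Pure Appl. Math. 51 (1998), 1--21.

\bibitem{CN} J. Cheeger and A. Naber, \emph{Lower bounds on Ricci curvature and quantitative behavior of singular sets}, Invent. Math. 191 (2013), 321--339.

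\bibitem{dS} L. de Simon, \emph{Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine}, Rend. Sem. Mat. Univ. Padova 34 (1964), 205--223.

\bibitem{EHK} O. El Mennaoui, S. Hadd and Y. Kharou, \emph{On the admissibility of observation operators in the context of maximal regularity}, arXiv:2204.09844.

\bibitem{Kh} Y. Kharou, \emph{On the admissibility of observation operators for evolution families}, Semigroup Forum (2022).

\bibitem{Ko} A. Koshelev, \emph{Regularity Problem for Quasilinear Elliptic and Parabolic Systems}, Lecture Notes in Math. 1614, Springer, 1995.

\bibitem{KW} P. C. Kunstmann and L. Weis, \emph{Perturbation theorems for maximal $L_p$-regularity}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 30 (2001), 415--435.

\bibitem{RRSV} F. R\"abiger, A. Rhandi, R. Schnaubelt and J. Voigt, \emph{Non-autonomous Miyadera perturbations}, Differential Integral Equations 13 (2000), 341--368.

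\bibitem{TV} E. Theewis and M. Veraar, \emph{Maximal regularity for evolution equations with critical singular perturbations}, arXiv:2602.00895.

\end{thebibliography}

\end{document}
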